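# An Order-Sharp Stepsize Condition for SAGA with Normalized Adaptive Scaling

Claude

*Autonomous unpublished manuscript*

***Abstract*— SAAGA is the proximal SAGA method run in an AdaGrad metric rescaled to have largest entry one. It was introduced with the claim that the stepsize $1/(3L)$ gives almost sure convergence on strongly convex problems with bounded domain. We show that no stepsize has this property, and we find the correct condition up to a constant factor. Let $N$ be the dimension, and let $\chi$ be the ratio of the largest to the smallest absolute entry of the gradient of the smooth part at a solution ($\chi=1$ if this gradient is zero). For convex $L$-smooth components and a bounded domain, every stepsize up to $1/(100L\max\{\chi,\sqrt N\})$ gives almost sure convergence of the iterates and an $O(1/k)$ ergodic rate in expectation, without strong convexity. With at least two components and two variables, every stepsize above $8/(L\max\{\chi,\sqrt N\})$ fails for some strongly convex problem and some initialization. We also give a modified scaling that converges almost surely for every stepsize whenever the components are convex and $L$-smooth and a solution exists.**

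## I. Introduction

Scenario-based Stochastic Model Predictive Control (SMPC) leads to problems of the form

$$\operatorname*{minimize}_{x\in\mathbb R^N}\ F(x):=f(x)+\varphi(x),\qquad f:=\sum_{j=1}^n p_jf_j, \tag{1}$$

where $f_j$ is the cost of a scenario, $p_j$ is its probability, and $\varphi$ encodes the constraints. When $n$ is large, methods that evaluate a single gradient $\nabla f_j$ per iteration become attractive.

For this purpose Themelis, Villa, Patrinos and Bemporad [1] proposed SAAGA. It combines the direction of SAGA [2] with the diagonal metric of AdaGrad [3], and divides the metric by its largest entry to keep the stepsizes from vanishing. Their main result [1, Thm. III.1] asserts almost sure (a.s.) convergence with stepsize $\gamma=1/(3L)$ if the $f_j$ are $L$-smooth and strongly convex and $\operatorname{dom}\varphi$ is bounded.

Several related combinations have been analyzed since. In the Euclidean metric, the iterates of SAGA converge a.s. under mere convexity [4]. AdaLVR [5] couples SAGA with diagonal AdaGrad and has an $O(1/k)$ ergodic rate on compact sets that contain an unconstrained minimizer. Composite problems with bounded domain are covered in [6], which bounds function values for SVRG with a scalar stepsize built from gradient differences. For diagonal AdaGrad, convergence of the iterates is proved in the deterministic unconstrained case in [7]. In [8] it is shown that a nonzero gradient at the solution can slow AdaGrad down, and that accumulating gradient differences yields convergent iterates for deterministic composite problems.

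In all these works the metric is nondecreasing. The metric of SAAGA is not monotone, may approach a singular matrix, and depends on the current sample. We are not aware of a valid convergence theorem for it.

The assertion of [1] turns out to be false, so any improvement must change either the stepsize or the metric. We do each in turn. Let $g=\nabla f(x^\star)$ at a minimizer $x^\star$, and set

$$\chi:=\frac{\max_i|g_i|}{\min_i|g_i|}\in[1,\infty]\quad\text{if }g\ne0,\qquad \chi:=1\quad\text{if }g=0 .$$

Our main result is that, for convex $L$-smooth components and a bounded domain, the unmodified algorithm converges a.s. if

$$\gamma\le\frac1{100\,L\max\{\chi,\sqrt N\}}. \tag{2}$$

The expected ergodic rate is then $O(1/k)$, and the a.s. rate is linear if $g\ne0$ and $F$ has quadratic growth. For all $n,N\ge2$, condition (2) is optimal up to a factor $800$ in the worst case over problems and initializations. If $\chi=\infty$ and $\gamma\le 1/(100L\sqrt N)$, we bound the residual error by a term of order $\gamma^2$, and this order is attained. The case $\chi=\infty$ is common in control: it occurs whenever one input lies strictly inside its box and another bound has a nonzero multiplier.

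We collect the tools in §II and prove the main theorem in §III. The counterexamples are in §IV. In §V we change the metric so that neither (2) nor a bounded domain is needed, and §VI lists what remains open.

## II. Stochastic gradient methods

The following is assumed throughout.

**Assumption 1.** *Each $f_j:\mathbb R^N\to\mathbb R$ is convex with $L$-Lipschitz gradient, $L>0$. The function $\varphi$ is proper, convex and lower semicontinuous, and $X^\star:=\arg\min F$ is nonempty. The probabilities satisfy $p:=\min_jp_j>0$.*

As in [2], smoothness is required on $\mathbb R^N$, whereas [1] states it on $\operatorname{dom}\varphi$. We write $F^\star=\min F$ and $\Delta_k=F(x^k)-F^\star$. Some statements also use *quadratic growth*, which is weaker than strong convexity: for some $\mu>0$,

$$F(x)-F^\star\ge\tfrac\mu2\operatorname{dist}(x,X^\star)^2\qquad\text{for all }x. \tag{3}$$

### A. Aggregated directions

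The indices $j_0,j_1,\dots$ are independent with $\mathbb P[j_k=j]=p_j$, and the initial data are deterministic. We denote by $\mathbb E^k$ the expectation conditional on the finite $\sigma$-algebra $\mathcal F_k=\sigma(j_0,\dots,j_{k-1})$. SAGA keeps a table $y_1^k,\dots,y_n^k$ and computes a *drift* $v^k$ and a direction $d^k$,

$$v^k=\nabla f_{j_k}(x^k)-y^k_{j_k},\qquad d^k=v^k+\sum_jp_jy_j^k. \tag{4}$$

It then sets $y_{j_k}^{k+1}=\nabla f_{j_k}(x^k)$ and leaves the other entries unchanged. Thus $\mathbb E^kd^k=\nabla f(x^k)$.

We recall the standard estimates of [2]. Convexity, smoothness and $-g\in\partial\varphi(x^\star)$ give

$$\|\nabla f(x)-g\|^2\le\sum_jp_j\|\nabla f_j(x)-\nabla f_j(x^\star)\|^2\le2L\,(F(x)-F^\star). \tag{5}$$

In particular, $\nabla f_j(x^\star)$ and $g$ do not depend on the choice of $x^\star\in X^\star$. Let

$$e^k=d^k-g,\qquad Y_k=\sum_jp_j\|y_j^k-\nabla f_j(x^\star)\|^2,\qquad Z_k=\sum_j\|y_j^k-\nabla f_j(x^\star)\|^2 .$$

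The vector $e^k$ is the difference between $\nabla f_{j_k}(x^k)-\nabla f_{j_k}(x^\star)$ and the centered version of $y^k_{j_k}-\nabla f_{j_k}(x^\star)$. Hence (5) yields

$$\mathbb E^k\|e^k\|^2\le4L\Delta_k+2Y_k,\qquad \mathbb E^kZ_{k+1}\le Z_k-Y_k+2L\Delta_k. \tag{6}$$

We use the Robbins–Siegmund theorem [9] in the following form. Let $T_k,u_k,\rho_k,\zeta_k\ge0$ be $\mathcal F_k$-measurable with $\mathbb E^kT_{k+1}\le(1+\rho_k)T_k-u_k+\zeta_k$. Then, a.s. on the event $\{\sum_k(\rho_k+\zeta_k)<\infty\}$, the sequence $T_k$ converges and $\sum_ku_k<\infty$.

The next variant of the conditional Borel–Cantelli lemma lets us apply this theorem to terms that depend on the current sample.

**Lemma II.1.** *If $X_k\ge0$ is $\mathcal F_{k+1}$-measurable, then a.s. $\sum_kX_k<\infty$ if and only if $\sum_k\mathbb E^kX_k<\infty$.*

*Proof.* One implication follows from $X_k\le\mathbb E^kX_k/p$. For the other, stop at the first time the partial sums of $\min\{X_k,1\}$ exceed an integer $M$. The stopped sum of the terms $\mathbb E^k\min\{X_k,1\}$ has mean at most $M+1$. Letting $M\to\infty$, these terms are a.s. summable on $\{\sum_kX_k<\infty\}$. Finally, at least one value of $j_k$ gives $X_k\ge\mathbb E^kX_k$, so $\mathbb E^k\min\{X_k,1\}\ge p\min\{\mathbb E^kX_k,1\}$. □

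### B. Variable metrics

Let $\mathbf H_k=\operatorname{diag}(h^k)\succ0$ be $\mathcal F_{k+1}$-measurable, and consider

$$x^{k+1}=\operatorname*{arg\,min}_x\Big\{\langle d^k,x\rangle+\varphi(x)+\tfrac1{2\gamma}\|x-x^k\|^2_{\mathbf H_k}\Big\},\qquad x^0\in\operatorname{dom}\varphi. \tag{7}$$

Set

$$s^k=x^{k+1}-x^k,\quad \xi^k=d^k-\nabla f(x^k),\quad w^{k+1}=d^{k+1}-d^k,\quad r^k=\nabla f(x^{k+1})-d^k .$$

Then $\mathbb E^k\xi^k=0$ and $\mathbb E^{k+1}w^{k+1}=r^k$. For every $u\in\operatorname{dom}\varphi$, optimality in (7) gives

$$2\gamma\big[\langle d^k,x^{k+1}-u\rangle+\varphi(x^{k+1})-\varphi(u)\big]\le\|x^k-u\|^2_{\mathbf H_k}-\|x^{k+1}-u\|^2_{\mathbf H_k}-\|s^k\|^2_{\mathbf H_k},$$

and convexity gives $f(x^{k+1})-f(u)\le\langle\nabla f(x^{k+1}),s^k\rangle+\langle\nabla f(x^k),x^k-u\rangle$. Combining these with $u=x^\star\in X^\star$, we obtain

$$2\gamma\Delta_{k+1}+\|x^{k+1}-x^\star\|^2_{\mathbf H_k}\le\|x^k-x^\star\|^2_{\mathbf H_k}-2\gamma\langle\xi^k,x^k-x^\star\rangle+2\gamma\langle r^k,s^k\rangle-\|s^k\|^2_{\mathbf H_k}. \tag{8}$$

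With $u=x^k$ and Young's inequality, we obtain instead

$$\Delta_{k+1}\le\Delta_k-\tfrac1{2\gamma}\|s^k\|^2_{\mathbf H_k}+\tfrac\gamma2\|r^k\|^2_{\mathbf H_k^{-1}}. \tag{9}$$

The following criterion is a stochastic form of the variable metric quasi-Fejér argument of [10], [7].

**Lemma II.2.** *Suppose that a.s. $\inf_{k,i}h_i^k>0$, $\sum_{k,i}(h_i^k-h_i^{k-1})_+<\infty$ and $\sum_k\|w^k\|^2<\infty$. Then a.s. $\sum_k\Delta_k<\infty$ and $x^k$ converges to a point of $X^\star$.*

*Proof.* Let $V_k=\|x^k-x^\star\|^2_{\mathbf H_{k-1}}$ and $\rho_k=\max_i(h_i^k/h_i^{k-1}-1)_+$. By (8) and Young's inequality,

$$\mathbb E^k[V_{k+1}+2\gamma\Delta_{k+1}]\le(1+\mathbb E^k\rho_k)V_k+\gamma^2\,\mathbb E^k\|r^k\|^2_{\mathbf H_k^{-1}}. \tag{10}$$

Since $\|r^k\|^2\le\mathbb E^{k+1}\|w^{k+1}\|^2$, Lemma II.1 gives $\sum_k\|r^k\|^2<\infty$ a.s. The same lemma then shows that $\mathbb E^k\rho_k$ and the last term of (10) are a.s. summable. By [9] and Lemma II.1, a.s. $V_k$ converges and $\sum_k\Delta_k<\infty$.

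This holds simultaneously for all $x^\star$ in a countable dense subset of $X^\star$. The hypotheses also imply $\mathbf H_k\to\mathbf H_\infty\succ0$. Hence $\{x^k\}$ is bounded and $\|x^k-x^\star\|_{\mathbf H_\infty}$ converges for every $x^\star\in X^\star$. Any cluster point lies in $X^\star$ by lower semicontinuity, and is therefore the limit. □

## III. The SAAGA algorithm

Algorithm I is the method of [1]. Squares and roots of vectors are taken entrywise.

> **Algorithm I** (SAAGA)
>
> Choose $x^0\in\operatorname{dom}\varphi$, a table $y_1^0,\dots,y_n^0$, a vector $a^{-1}\in\mathbb R^N_+$ and $\gamma>0$. For $k=0,1,\dots$:
>
> 1. Draw $j_k$, compute $d^k$ by (4), and update the table.
> 2. Set $a^k=a^{k-1}+(d^k)^2$, $\ A^k=\sqrt{a^k}$, $\ m_k=\max_iA_i^k$ and $h^k=A^k/m_k$.
> 3. Compute $x^{k+1}$ by (7).

For the method to be defined, all entries of $A^0$ must be positive for every value of $j_0$. We let $\delta>0$ be a lower bound on them, and put $\alpha=\delta^2+\|a^{-1}\|_\infty$ and $G=\|g\|_\infty$.

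The proof in [1] relies on $\lambda_{\min}(\mathbf H_k)\to1$. However, if $x^k\to x^\star$ and $g\ne0$, then a.s. $d^k\to g$ and $h_i^k\to|g_i|/G$, so the limit is $1/\chi$. Our analysis assumes no lower bound on the metric.

### A. Pathwise estimates

Fix $K\ge1$ and let

$$\beta_i^2=\sum_{k=0}^K(e_i^k)^2,\qquad b^2=\alpha+\sum_i\beta_i^2 .$$

For $k\le K$, the triangle inequality gives

$$|g_i|\sqrt{k+1}-\beta_i\le A_i^k\le|g_i|\sqrt{k+1}+b. \tag{11}$$

We bound both the variation of the metric and the effect of its small entries in terms of $b$.

**Lemma III.1.** *For every $i$, $\ \sum_{k=1}^K(h_i^k-h_i^{k-1})_+\le14+\log(4b/\delta)$.*

*Proof.* Consider first the initial segment of indices $k\ge1$ with $kg_i^2<4b^2$. There $A_i^k\le4b$ by (11). Since $m_k$ is nondecreasing and $m_k\ge A_i^k$,

$$h_i^k-h_i^{k-1}\le\frac{A_i^k-A_i^{k-1}}{m_k}\le\log\frac{A_i^k}{A_i^{k-1}} .$$

These indices therefore contribute at most $\log(4b/\delta)$.

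The remaining indices exist only if $g_i\ne0$, and they satisfy $k\ge T:=\lceil4b^2/g_i^2\rceil$. Let $I$ be either $\{i\}$ or $\{1,\dots,N\}$, and put

$$\Gamma=\max_{l\in I}|g_l|,\qquad M_k^I=\max_{l\in I}\frac{a_l^k}{k+1}.$$

Then $b/\sqrt T\le\Gamma/2$, so (11) gives $M_k^I\ge\Gamma^2/4$ for $T-1\le k\le K$. For $l\in I$ we have

$$\frac{a_l^k}{k+1}-\frac{a_l^{k-1}}k=\frac{(d_l^k)^2-a_l^{k-1}/k}{k+1},$$

$$|(d_l^k)^2-g_l^2|\le2\Gamma\|e^k\|+\|e^k\|^2,\qquad\Big|\frac{a_l^{k-1}}k-g_l^2\Big|\le\frac{2\Gamma b}{\sqrt k}+\frac{b^2}k .$$

We sum these bounds using the Cauchy–Schwarz inequality and

$$\sum_{k\ge T}\frac1{(k+1)^2}\le\sum_{k\ge T}\frac1{k(k+1)}=\frac1T,\qquad\sum_{k\ge T}\frac1{\sqrt k\,(k+1)}\le\frac2{\sqrt T}.$$

The result is

$$\sum_{k=T}^K|M_k^I-M_{k-1}^I|\le\frac{6\Gamma b}{\sqrt T}+\frac{2b^2}T\le\frac72\Gamma^2 .$$

Hence $\log M_k^I$ has total variation at most $14$ on this range. Since $(h_i^k)^2=M_k^{\{i\}}/M_k^{\{1,\dots,N\}}$, so does $\log h_i^k$. Since $h_i^k\le1$, so does $h_i^k$. □

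**Lemma III.2.** *Let $\theta>0$ and $\nu=\#\{i:|g_i|<\theta G\}$. Then*

$$\sum_{k=1}^K\|w^k\|^2_{\mathbf H_k^{-1}}\le\Big(\frac{12}\theta+8\sqrt N\Big)b^2+\frac43\,\theta\nu G^2(K+1).$$

*Proof.* Fix $i$ and let $c_k=\sum_{l=1}^k(w_i^l)^2$. Since $w^l=d^l-d^{l-1}=e^l-e^{l-1}$, we have both $\sqrt{c_k}\le2A_i^k$ and $\sqrt{c_K}\le2\beta_i$. Omitting the terms with $c_k=0$,

$$\sum_{k=1}^K\frac{(w_i^k)^2}{A_i^k}\le2\sum_{k=1}^K\frac{c_k-c_{k-1}}{\sqrt{c_k}}\le4\sqrt{c_K}\le8\beta_i .$$

If $|g_i|\ge\theta G$, both sides of (11) give $m_k\le G\sqrt{k+1}+b\le(A_i^k+\beta_i)/\theta+b$. Therefore

$$\sum_{k=1}^K\frac{(w_i^k)^2}{h_i^k}\le\frac{c_K}\theta+8\beta_i\Big(\frac{\beta_i}\theta+b\Big)\le\frac{12}\theta\beta_i^2+8b\beta_i .$$

For each of the other $\nu$ coordinates, the same sum is at most

$$8\beta_i\big(G\sqrt{K+1}+b\big)\le\frac{12}\theta\beta_i^2+\frac43\theta G^2(K+1)+8b\beta_i .$$

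Add over $i$ and use $\sum_i\beta_i\le\sqrt N\,b$. □

### B. Convergence proof

Let $R_i$ be the width of $\operatorname{dom}\varphi$ along coordinate $i$, and let $R^2=\sum_iR_i^2$.

**Theorem III.3.** *Let Assumption 1 hold with $\operatorname{dom}\varphi$ bounded, and run Algorithm I with $\gamma\le1/(100L\sqrt N)$. Let $\nu=\#\{i:|g_i|<100\gamma LG\}$.*

*(i) For every $K\ge1$,*

$$\frac1K\sum_{k=1}^K\mathbb E\Delta_k\le\frac CK+1400\,\nu L\gamma^2G^2, \tag{12}$$

*where*

$$C=10\Delta_0+\frac{5(\alpha+2Z_0)}{4L}+\frac{5R^2}\gamma\Big(32+\log\Big(1+\frac{40LR^2}{\gamma\delta^2}\Big)\Big).$$

*(ii) If (2) holds, then $\nu=0$, $\ \sum_{k\ge1}\mathbb E\Delta_k\le C$, and $x^k$ converges a.s. to a minimizer of $F$.*

*(iii) If (2) and (3) hold and $g\ne0$, then a.s. $\Delta_k=O(q^k)$ with $q=1-\min\{\gamma\mu/2,\ p/6\}$.*

*Proof.* Put $\theta=100\gamma L$. We may assume $R>0$.

(i) As in [6], we replace $r^k$ by $w^{k+1}$ and measure the latter in the next metric. Since $s^k$ is $\mathcal F_{k+1}$-measurable, $\mathbb E\langle r^k,s^k\rangle=\mathbb E\langle w^{k+1},s^k\rangle$. Moreover,

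$$2\gamma\langle w^{k+1},s^k\rangle\le\gamma^2\|w^{k+1}\|^2_{\mathbf H_{k+1}^{-1}}+\|s^k\|^2_{\mathbf H_{k+1}} .$$

Take expectations in (8), sum over $k=0,\dots,K-1$, and use $\mathbf H_0\preceq\mathbf I$. With $S_K=\sum_{k=1}^K\mathbb E\Delta_k$, this gives

$$2\gamma S_K\le R^2+2\sum_iR_i^2\,\mathbb E\sum_{k=1}^K(h_i^k-h_i^{k-1})_++\gamma^2\,\mathbb E\sum_{k=1}^K\|w^k\|^2_{\mathbf H_k^{-1}}. \tag{13}$$

Let $C_0=\Delta_0+(\alpha+2Z_0)/(8L)$ and $X=C_0+S_K$. Summing (6) shows that $\mathbb Eb^2\le8LX$. The choice of $\gamma$ and $\theta$ ensures

$$\frac\gamma2\Big(\frac{12}\theta+8\sqrt N\Big)8L\le0.48+0.32=0.8 .$$

Insert Lemmas III.1 and III.2 into (13), and use Jensen's inequality and $K+1\le2K$:

$$X\le C_0+\frac{R^2}\gamma\Big(16+\frac12\log\frac{8LX}{\delta^2}\Big)+0.8X+\frac{400}3\nu L\gamma^2G^2K .$$

Applying $\log t\le t$ to $t=\gamma X/(5R^2)$ gives

$$\frac{R^2}{2\gamma}\log\frac{8LX}{\delta^2}\le\frac X{10}+\frac{R^2}{2\gamma}\log\Big(1+\frac{40LR^2}{\gamma\delta^2}\Big).$$

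Hence $X\le C+1400\,\nu L\gamma^2G^2K$, which implies (12).

(ii) Condition (2) gives $|g_i|\ge\theta G$ for all $i$, so $\nu=0$. Thus $X\le C$ and $\mathbb Eb^2\le8LC$ for every $K$. By monotone convergence, the limit $b_\infty$ of $b$ as $K\to\infty$ is a.s. finite.

It follows that $\sum_k\|w^k\|^2\le4b_\infty^2<\infty$, and Lemma III.1 bounds the total increase of the metric. If $g=0$, then $h_i^k\ge\delta/b_\infty$ by (11). Otherwise (11) gives $h_i^k\to|g_i|/G\ge\theta$. In both cases $\inf_{k,i}h_i^k>0$, and Lemma II.2 applies.

(iii) Inequality (10) remains valid for $V_k=\min_{x^\star\in X^\star}\|x^k-x^\star\|^2_{\mathbf H_{k-1}}$, because the minimizing $x^\star$ is $\mathcal F_k$-measurable. By the proof of (ii), a.s. $\mathbf H_k\succeq50\gamma L\,\mathbf I$ for large $k$. Therefore

$$\zeta_k:=\Big(\gamma^2\|r^k\|^2_{\mathbf H_k^{-1}}-\frac\gamma{50L}\|r^k\|^2\Big)_+$$

is a.s. eventually zero. By (5), $\|r^k\|^2\le4L\Delta_{k+1}+2\|e^k\|^2$. Define

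$$T_k=V_k+1.92\,\gamma\Delta_k+\frac\gamma{5L}Z_k .$$

Combining (10) with (6) gives

$$\mathbb E^kT_{k+1}\le(1+\mathbb E^k\rho_k)V_k+0.56\,\gamma\Delta_k+\frac\gamma{5L}(Z_k-0.6\,Y_k)+\mathbb E^k\zeta_k .$$

Now (3) and $\mathbf H_{k-1}\preceq\mathbf I$ imply $V_k\le(1-\gamma\mu/2)V_k+\gamma\Delta_k$. Also $Y_k\ge pZ_k$ and $1.56/1.92<5/6\le q$. Thus

$$\mathbb E^kT_{k+1}\le(q+\mathbb E^k\rho_k)T_k+\mathbb E^k\zeta_k .$$

By Lemma II.1, both $\mathbb E^k\rho_k$ and $q^{-k}\mathbb E^k\zeta_k$ are a.s. summable. By [9], $q^{-k}T_k$ converges a.s. □

By convexity, (12) also bounds the expected suboptimality of the average of $x^1,\dots,x^K$.

## IV. Counterexamples

In this section sampling is uniform and all components are equal to one strongly convex quadratic. All the examples satisfy the hypotheses that [1, Thm. III.1] places on the problem.

### A. Box constraints

The first example refutes that theorem for every stepsize. It covers both initializations of the accumulator that appear in [1].

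**Proposition IV.1.** *Let $n\ge1$, $1\le\nu<N$, $\gamma>0$, $L>0$, and $a^{-1}=\delta_0^2\mathbf 1$ with $\delta_0\ge0$. There is a problem with $L$-smooth, $L$-strongly convex components and $\varphi$ the indicator of a box, for which $g$ has exactly $\nu$ zero entries and the following holds. From a suitable $x^0$, with $y_j^0=\nabla f_j(x^0)$, every realization of Algorithm I satisfies*

$$\Delta_k\ge\frac{\nu L\gamma^2G^2}{2048\,n^2}>0\qquad\text{for all }k .$$

*Proof.* Choose $\ell>0$ with $L\ell\ge\delta_0$, and let $G=16n\ell/\gamma$. Put $f_j(x)=\frac L2\|x-c\|^2+\langle g,x\rangle$, with the following data.

- For $i\le\nu$: $\ x_i\in[-\ell,\ell]$, $\ c_i=\ell/(2n)$, $\ g_i=0$ and $x_i^0=\ell$.
- For $i>\nu$: $\ x_i\in[0,\ell]$, $\ c_i=0$, $\ g_i=G$ and $x_i^0=0$.

The minimizer is $c$, and $\nabla f(c)=g$. Step (7) clips $x_i^k-\gamma d_i^k/h_i^k$ to its interval. For $i>\nu$ we always have $x_i^k=0$ and $d_i^k=G$, so $m_k\ge G\sqrt{k+1}$.

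Fix $i\le\nu$ and suppose that $x_i^0,\dots,x_i^k\in\{\pm\ell\}$. By (4), for each $l\le k$ the number $d_i^l/(L\ell)$ belongs to $\frac1n\mathbb Z-\frac1{2n}$ and has modulus at most $7/2$. Hence $|d_i^k|\ge L\ell/(2n)$ and $A_i^k\le4L\ell\sqrt{k+1}$. It follows that

$$\frac{\gamma|d_i^k|}{h_i^k}\ge\frac{\gamma G}{8n}=2\ell ,$$

so $x_i^{k+1}\in\{\pm\ell\}$. By induction, $|x_i^k-c_i|\ge\ell/2$ for all $k$, and $\Delta_k\ge\nu L\ell^2/8$. □

For fixed $n$, the last term of (12) is thus optimal in $\nu$, $L$, $\gamma$ and $G$.

### B. Necessity of the stepsize condition

To obtain constants independent of $n$, we show that the iteration expands volume near the solution. The reasoning is related to the null set arguments for unstable fixed points in [11].

**Theorem IV.2.** *Let $n,N\ge2$ and $\bar\chi\in[1,\infty]$. Suppose that $\gamma L\bar\chi>2$ or $\gamma L\sqrt N\ge8$. Then there are a problem with $L$-smooth, $(L/2)$-strongly convex components, bounded domain and $\chi\le\bar\chi$, and an initialization $(x^0,y^0,a^{-1})$, such that with probability one Algorithm I does not converge to the minimizer.*

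*Proof.* Let $\psi(t)=(|t|-1)_+^3/(2-|t|)$ for $|t|<2$, and $\psi(t)=\infty$ otherwise. This function is convex and lower semicontinuous, is $C^2$ on $(-2,2)$, and vanishes on $[-1,1]$. Given $\mathbf Q\succ0$, $u\ne0$ and $g$, put

$$f_j(x)=\tfrac12\langle x,\mathbf Qx\rangle+\langle g,x\rangle,\qquad\varphi(tu)=\psi(t)-t\langle g,u\rangle,$$

with $\varphi=\infty$ outside $\mathbb Ru$. Then $x^\star=0$ and $\nabla f(x^\star)=g$.

We consider states of the form $x=tu$, $y_l=\tau_l\mathbf Qu+g$, with

$$(t,\tau,a)\in(-2,2)^{n+1}\times(0,\infty)^N .$$

If $j$ is drawn, then $d=\sigma\mathbf Qu+g$ with $\sigma=t-\tau_j+\frac1n\sum_l\tau_l$. The iteration is the composition of two maps.

The first map is $a\mapsto a'=a+d^2$, with $(t,\tau)$ fixed. It is injective and preserves Lebesgue measure. The second keeps $a'$, and hence $\mathbf H$, fixed. It sets $\tau_j'=t$ and defines $t'$ by

$$t'+\lambda\psi'(t')=t-\eta\sigma,\qquad\lambda=\frac\gamma{\langle u,\mathbf Hu\rangle},\qquad\eta=\lambda\langle u,\mathbf Qu\rangle .$$

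For fixed $a'$ this map is $C^1$ and injective: $t=\tau_j'$ and $t'$ determine $\sigma$, and then $\tau_j$, because $n\ge2$. The modulus of its Jacobian determinant is

$$\frac{\eta\,(1-1/n)}{1+\lambda\psi''(t')}>0. \tag{14}$$

Fix a sequence of indices and a bounded Borel set $B$ of initial states with positive measure. Let $J_k$ be the product of the first $k$ factors (14), as a function of the initial state. By Fubini's theorem and change of variables, $\int_BJ_k$ is the volume of the image of $B$ after $k$ iterations. Since $|\sigma|\le6$, this volume is $O(k^N)$. Thus $\sum_{k\ge1}k^{-N-2}J_k$ is integrable on $B$, and $J_k=O(k^{N+2})$ almost everywhere in $B$.

On the other hand, if

$$t_k\to0\qquad\text{and}\qquad\liminf_k\eta_k>2, \tag{15}$$

then (14) shows that $J_k$ grows exponentially. So (15) holds only on a null subset of $B$. By Fubini's theorem, for almost every initial state in $B$ the event (15) has probability zero. It remains to choose the data so that $t_k\to0$ a.s. implies (15).

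*Case $\gamma L\bar\chi>2$.* Take $\mathbf Q=L\mathbf I$ and $g=(1,\dots,1,1/\bar\chi)$, and let $u$ be the last coordinate vector. Then $\chi=\bar\chi$. Almost surely every index is drawn infinitely often, and then $t_k\to0$ implies $d^k\to g$. Hence $h_N^k\to1/\bar\chi$ and $\eta_k=\gamma L/h_N^k\to\gamma L\bar\chi>2$.

*Case $\gamma L\sqrt N\ge8$.* Take $g=0$, $u=\mathbf 1$ and $\mathbf Q=\frac L2(\mathbf I+zz^\top)$, where $z$ is the unit vector in the direction of $(1,0,\dots,0)+\mathbf 1/\sqrt N$. The vector $\pi=\mathbf Q\mathbf 1$ has positive entries, and $\pi_1=L(3+\sqrt N)/4$.

Choose $B$ inside the set where $a_i/\pi_i^2\le a_1/\pi_1^2$ for all $i$. This set has nonempty interior. It is invariant, because each iteration adds $\sigma^2$ to all these ratios. On it, $h_i\le A_i/A_1\le\pi_i/\pi_1$, so $\langle u,\mathbf Hu\rangle\le\langle u,\mathbf Qu\rangle/\pi_1$. Therefore $\eta_k\ge\gamma\pi_1>2$ for every $k$. □

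In the second case one may also take $a^{-1}=0$. Then $\mathbf H_k=\operatorname{diag}(\pi)/\pi_1$ is constant, and the argument applies to $(t,\tau)$ alone. In particular, $\gamma=1/(3L)$ fails for $N>441$ even when $\nabla f(x^\star)=0$.

**Corollary IV.3.** *Fix $n,N\ge2$, $L>0$ and $\bar\chi\in[1,\infty)$, with uniform sampling. Consider all problems that satisfy Assumption 1 with bounded domain and $\chi\le\bar\chi$. Let $\gamma^\star$ be the supremum of the stepsizes for which Algorithm I converges a.s. to a minimizer on all these problems, from every initialization for which it is defined. Then*

$$\frac1{100}\le\gamma^\star L\max\{\bar\chi,\sqrt N\}\le8 .$$

*Proof.* Combine Theorems III.3(ii) and IV.2. □

## V. A corrected scaling

The term $\chi$ in (2) comes from accumulating a vector that does not vanish at the solution, and the term $\sqrt N$ comes from the normalization. We remove both by accumulating only the drift. The metric then stays bounded, so normalization is no longer needed to keep the stepsizes from vanishing. Accumulating differences or prediction errors is an idea from [12], [6], [8].

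> **Algorithm II**
>
> Choose $\kappa\ge0$, $\omega_0=1$ and $a^{-1}\ge\delta^2\mathbf 1$ with $\delta>0$. Run Algorithm I with step 2 replaced by
> $$a^k=a^{k-1}+\omega_k(v^k)^2,\qquad h^k=\sqrt{a^k},\qquad m_k=\max_ih_i^k,\qquad\omega_{k+1}=\Big(1+\frac\kappa{m_k^2}\Big)\omega_k .$$

**Theorem V.1.** *Let Assumption 1 hold, with $\operatorname{dom}\varphi$ possibly unbounded, and let $\gamma>0$ be arbitrary. Suppose that either $\kappa=0$, or $\kappa>0$ and (3) holds. Then a.s. the metrics of Algorithm II are bounded, $\sum_k\Delta_k<\infty$, and $x^k$ converges to a minimizer. In the second case, a.s. $\Delta_k=O(q^k)$ for some random $q<1$.*

*Proof.* By (4), $w^{k+1}=v^{k+1}-(1-p_{j_k})v^k$. Since $\omega_k$ is nondecreasing and $\mathcal F_k$-measurable, Lemma II.1 shows that, a.s. and for every $i$,

$$\sup_kh_i^k<\infty\quad\Longrightarrow\quad\sum_k\omega_k\big[(w_i^{k+1})^2+(r_i^k)^2\big]<\infty. \tag{16}$$

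In all other coordinates $1/h_i^k\to0$. Hence, for every $\varepsilon>0$, a.s.

$$\sum_k\omega_k\big(\gamma\|r^k\|^2_{\mathbf H_k^{-1}}-\varepsilon\|r^k\|^2\big)_+<\infty. \tag{17}$$

Under (3), convexity gives $F(x)-F^\star\le\frac2\mu\|z\|^2$ for all $z\in\partial F(x)$. Since $r^k-\mathbf H_ks^k/\gamma\in\partial F(x^{k+1})$, in that case

$$\Delta_{k+1}\le\frac4\mu\Big(\|r^k\|^2+\frac{m_k}{\gamma^2}\|s^k\|^2_{\mathbf H_k}\Big). \tag{18}$$

We now show that the event $U=\{m_k\to\infty\}$ is null. Following the nonconvex analysis of SAGA [13], we track the staleness of the table,

$$P_k=\sum_jp_j\|\nabla f_j(x^k)-y_j^k\|^2=\mathbb E^k\|v^k\|^2 .$$

The table update and Young's inequality with parameter $p/2$ give

$$\mathbb E^kP_{k+1}\le\Big(1-\frac p2\Big)P_k+\frac{3L^2}p\,\mathbb E^k\|s^k\|^2 .$$

Since $r^k=\nabla f(x^{k+1})-\nabla f(x^k)-\xi^k$ and $\xi^k=v^k-\mathbb E^kv^k$, we also have

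$$\mathbb E^k\|r^k\|^2\le2L^2\,\mathbb E^k\|s^k\|^2+2P_k .$$

Set

$$c=\frac\delta{4\gamma},\qquad\lambda=\frac{cp}{8L^2},\qquad\varepsilon=\frac{\lambda p}{16},\qquad T_k=\omega_k(\Delta_k+\lambda P_k).$$

On $U$, for all large $k$,

$$\frac\kappa{m_k^2}\le\frac p4\qquad\text{and}\qquad\frac\kappa{m_k^2}\Delta_{k+1}\le\frac\varepsilon2\|r^k\|^2+\frac1{4\gamma}\|s^k\|^2_{\mathbf H_k}.$$

This is trivial if $\kappa=0$, and follows from (18) otherwise. Together with (9), (17) and $\mathbf H_k\succeq\delta\mathbf I$, it shows that

$$\zeta_k:=\Big(T_{k+1}-\omega_k\Big[\Delta_k-c\|s^k\|^2+\varepsilon\|r^k\|^2+\lambda\Big(1+\frac p4\Big)P_{k+1}\Big]\Big)_+$$

is a.s. summable on $U$. Take conditional expectations and insert the two bounds above. The coefficient of $\omega_k\mathbb E^k\|s^k\|^2$ is at most $-c+2\varepsilon L^2+4\lambda L^2/p<0$, so

$$\mathbb E^kT_{k+1}\le T_k-\frac{\lambda p}8\,\omega_kP_k+\mathbb E^k\zeta_k .$$

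By [9] and Lemma II.1, $\sum_k\omega_k\|v^k\|^2<\infty$ a.s. on $U$. This makes $m_k$ bounded, so $\mathbb P[U]=0$.

The metrics are therefore a.s. nondecreasing and bounded, with $m_k\uparrow m_\infty<\infty$. By (16), Lemma II.2 applies.

If $\kappa>0$, then $\omega_k\ge(1+\kappa/m_\infty^2)^k$, and (16) shows that $\|r^k\|$ decays geometrically. Finally, (9) and (18) give

$$\Big(1+\frac{\gamma\mu}{8m_\infty}\Big)\Delta_{k+1}\le\Delta_k+\frac\gamma\delta\|r^k\|^2,$$

so $\Delta_k$ decays geometrically as well. □

## VI. Concluding remarks

On bounded domains, the worst-case stepsize threshold of SAAGA is of order $1/(L\max\{\chi,\sqrt N\})$. Under (2) the iterates converge a.s. without strong convexity. In box-constrained SMPC one should expect $\chi=\infty$, and then no stepsize guarantees convergence to the exact solution. Algorithm II recovers the conclusion sought in [1], for $\gamma=1/(3L)$ and for any other stepsize, with the same order of work per iteration.

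We have not optimized the constants in Corollary IV.3. We do not know whether Theorem III.3 extends to unbounded domains, and we have not proved a linear rate for SAAGA when $g=0$. The guarantees for Algorithm II are asymptotic, and explicit complexity bounds for it remain to be found.
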